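# Optimization Flow Control with On-line Measurement: a Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Low's 1999 paper on flow control with on-line measurement states that prices proportional to link backlogs lead to an optimal rate allocation, given a small step size and a condition on the service discipline. We show that the theorem is false as stated. A six-link feedforward network satisfies its hypotheses and has a non-optimal limit point for every step size it allows. We also give a short, self-contained proof of its conclusion, with the original step-size bound, under either of two additional conditions. One restricts how changes in backlog are shared among sources and allows any topology. The other restricts the ratios between the step sizes of different links and can be met in every feedforward network.

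## 1 Introduction

Low and Lapsley [4] treat flow control as a distributed method for maximizing total source utility. Links post prices, sources respond with rates, and each price is adjusted according to the total rate of the sources that use the link. Low [3] proposed to spare the links this information by setting each price to a fixed multiple of the local backlog. His main result [3, Theorem 2] asserts that every limit point of the resulting algorithm is optimal. This paper asks how simply that result can be proved.

It cannot be proved at full strength, because it is false. The traffic that reaches a link has been altered by the queues upstream. In our example this effect is so strong that a source which raises its rate lowers the price of its own path. The optimum then repels the iterates, however small the step size (Theorem 2).

We therefore prove a corrected statement (Theorem 1). It keeps the utility functions, the step-size bound and the conclusion of [3]. It lets step sizes differ between links, and it adds one of two conditions, C4 or C5 below.

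Two remarks are in order. First, the plan of the proof is Low's: show that the dual objective decreases, deduce that the price increments vanish, and pass to the limit. The simplification comes from working with link outputs instead of gradient estimates. We need no Hessian of the dual objective, no matrix norm bounds and no projection theorem. Second, the devices we use are standard. Lemma 1 is the familiar smoothness of the conjugate of a strongly convex function. Lemma 2 uses summation by parts and diagonal scaling of a triangular system.

The closest earlier work is that of Sojoudi, Low and Doyle [6, 7]. They show, in fluid models, that dual algorithms can become unstable once the effect of buffers on downstream rates is included. In [7] they also give sufficient conditions for stability and a stabilizing price mechanism. We have consulted only the abstracts of these papers, and claim no priority over them for the instability phenomenon or for our conditions. Our example serves to settle the precise discrete-time statement of [3]. Andrews and Slivkins [1] construct oscillations caused by queueing under TCP-like control, and the use of priorities to destabilize a network goes back at least to Lu and Kumar [5]. Karbowski [2] found two errors in the proofs of [4]. One is a misuse of the mean value theorem that also occurs in the appendix of [3], and which Lemma 1 avoids. The other concerns the sign of a quadratic form, as does the error identified in Section 2.2.

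Section 2 gives the model and the original statement. Section 3 proves the corrected theorem, and Section 4 presents the counterexample. The Appendix treats a variant in which sources react one period late.

## 2 Model and on-line algorithm

### 2.1 Model

There are finitely many links $l$, with capacities $c_l$, and finitely many sources $s$. Source $s$ sends along a sequence $L(s)$ of distinct links at a rate $x_s\in I_s=[m_s,M_s]$, where $0\le m_s\le M_s\le\infty$, and obtains utility $U_s(x_s)$. Let $S(l)$ be the set of sources using link $l$. For vectors $x$ indexed by sources and $p$ indexed by links, write

$$x^l=\sum_{s\in S(l)}x_s,\qquad p^s=\sum_{l\in L(s)}p_l .$$

The primal problem is to maximize $\sum_sU_s(x_s)$ subject to $x_s\in I_s$ and $x^l\le c_l$. As in [3], it is assumed feasible, and the utilities satisfy:

**C1:** $U_s$ is increasing, strictly concave and twice continuously differentiable on $I_s$.

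**C2:** $-U_s''\ge 1/\overline\alpha>0$ on $I_s$ for every $s$.

Let $x_s(p)$ be the unique maximizer of $U_s(x_s)-p^sx_s$ over $I_s$, and let $B_s(p^s)$ be the maximum value. The dual problem is to minimize

$$D(p)=\sum_sB_s(p^s)+\sum_lp_lc_l$$

over $p\ge0$. For feasible $x$ and $p\ge 0$, the definition of $B_s$ gives weak duality:

$$D(p)\ \ge\ \sum_sU_s(x_s)+\sum_lp_l(c_l-x^l)\ \ge\ \sum_sU_s(x_s). \tag{1}$$

Both inequalities are equalities, so that $(x,p)$ is primal–dual optimal, if

$$x=x(p),\qquad x^l\le c_l,\qquad p_l(c_l-x^l)=0\quad\text{for all } l. \tag{2}$$

Put $\overline L=\max_s|L(s)|$, $\overline S=\max_l|S(l)|$ and $K=\overline\alpha\,\overline L\,\overline S$.

Let $b_{ls}(t)$ be the backlog of source $s$ at link $l$, and let $b_l(t)=\sum_s b_{ls}(t)$. Their increments from $t$ to $t+1$ are $\eta_{ls}(t)$ and $\eta_l(t)$. In period $t$, source $s$ feeds $x_s(t)$ into its first link. Its output at a link $l$ is its input there minus $\eta_{ls}(t)$, and this output enters its next link in the same period. If $\hat x^l(t)$ denotes the total input to link $l$, then

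$$b_l(t+1)=[\,b_l(t)+\hat x^l(t)-c_l\,]^+ . \tag{3}$$

### 2.2 Algorithm A2

We allow each link its own step size $\gamma_l>0$. Algorithm A2 of [3] is the case $\gamma_l\equiv\gamma$.

**Link $l$** posts the price $p_l(t)=\gamma_lb_l(t)$.

**Source $s$** starts at any $x_s(0)\in I_s$ and sends at rate $x_s(t)=x_s(p(t))$ for $t\ge1$.

This is the timing analyzed in [3], whose proof identifies $c_l-x^l(t)$ with $\partial D/\partial p_l$ at $p(t)$. The algorithm listing there can also be read with a lag of one period, and the Appendix covers that reading.

The condition that [3] places on the service discipline is:

**C3:** For all $l$ and $t$ there are $\theta_{ls}(t)\ge0$ with $\sum_{s\in S(l)}\theta_{ls}(t)=1$ and $\eta_{ls}(t)=\theta_{ls}(t)\eta_l(t)$.

**Claim** ([3, Theorem 2]). *If C1–C3 hold and $\gamma_l\equiv\gamma\in(0,1/K)$, then from any initial state every limit point of $(x(t),p(t))$ is primal–dual optimal.*

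Write $\pi(t)=p(t+1)-p(t)$. The argument in [3] fails in its Lemma 3, which requires

$$\sum_l\pi_l^2-2\sum_{l<l'}|\pi_l||\pi_{l'}|\ \ge\ \|\pi\|_1^2 .$$

At $\pi=(1,1,1)$ the left side is $-3$ and the right side is $9$. Section 4 shows that the Claim itself fails.

## 3 Convergence under an additional condition

### 3.1 Conditions

Write $k\prec_s l$ if source $s$ visits link $k$ before link $l$, not necessarily immediately before. Write $k\to l$ if this holds for some $s$. The network is *feedforward* if the relation $\to$ has no cycle. Fix $d\ge1$ such that each link occurs in at most $d$ of the ordered pairs $k\to l$.

**C4:** $\theta_{ks}(t)/\gamma_k\le\theta_{ls}(t)/\gamma_l$ for all $t$, whenever $k\prec_sl$.

**C5:** $\gamma_l\le\gamma_k/d^2$ whenever $k\to l$.

**Theorem 1** *Assume C1–C3 and at least one of C4 and C5. If $0<\gamma_l<1/K$ for all $l$, then from any initial state every limit point of $(x(t),p(t))$ is primal–dual optimal.*

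Like C3, condition C4 is a property of the trajectory. Suppose, for instance, that changes in backlog are shared equally, so that $\theta_{ls}=1/|S(l)|$. Then C4 holds in any topology if $\gamma_l=\gamma/|S(l)|$, that is, if links price their backlog per source. It holds with a common step size if $|S(l)|$ does not increase along any path.

Condition C5 asks nothing of the discipline beyond C3. In a feedforward network it is met by $\gamma_l=\gamma d^{-2h(l)}$, where $h(l)$ is the length of the longest $\to$-chain ending at $l$. These step sizes can be very small in a deep network. A common step size is allowed when $d=1$, as for two links in series.

### 3.2 Proof

The first lemma bounds the change in the dual objective.

**Lemma 1** *Under C1–C2,*

$$D(p+\pi)\le D(p)+\sum_l\pi_l\,(c_l-x^l(p))+\frac K2\sum_l\pi_l^2 .$$

**Proof.** Let $x=x_s(p)$ and $x+\delta\in I_s$. Optimality of $x$ gives $(U_s'(x)-p^s)\delta\le0$. By Taylor's formula in one variable and C2,

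$$U_s(x+\delta)-p^s(x+\delta)\le B_s(p^s)-\frac{\delta^2}{2\overline\alpha}. \tag{4}$$

Subtract $\pi^s(x+\delta)$, use $-\pi^s\delta-\delta^2/(2\overline\alpha)\le\overline\alpha(\pi^s)^2/2$, and maximize over $\delta$ to get

$$B_s(p^s+\pi^s)\le B_s(p^s)-\pi^sx_s(p)+\frac{\overline\alpha}2(\pi^s)^2 .$$

Now sum over $s$. By Cauchy–Schwarz, $\sum_s(\pi^s)^2\le\overline L\,\overline S\sum_l\pi_l^2$. ∎

Define

$$e_l(t)=\sum_{s\in S(l)}\ \sum_{k\preceq_sl}\eta_{ks}(t),$$

where $k\preceq_s l$ includes $k=l$. This is the change in the amount of queued traffic that has yet to leave link $l$. The second lemma is the only place where C4 or C5 is used.

**Lemma 2** *Under C3 and either C4 or C5, at every time $t$,*

$$\sum_l\pi_le_l\ \ge\ \frac12\sum_l\frac{\pi_l^2}{\gamma_l}.$$

**Proof.** Assume C4. Fix $s$ and label its links $1,\dots,n$ in order. Put $w_i=\theta_{is}/\gamma_i$ and $T_i=\pi_i+\dots+\pi_n$, with $w_0=T_{n+1}=0$. Then $\eta_{is}=w_i\pi_i$ and $2\pi_iT_i=\pi_i^2+T_i^2-T_{i+1}^2$. The contribution of $s$ to $\sum_l\pi_le_l$ is therefore

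$$\sum_iw_i\pi_iT_i=\frac12\sum_iw_i\pi_i^2+\frac12\sum_i(w_i-w_{i-1})T_i^2\ \ge\ \frac12\sum_i\theta_{is}\frac{\pi_i^2}{\gamma_i}.$$

Sum over $s$ and use $\sum_s\theta_{ls}=1$.

Assume C5 instead, and put $a_l=|\pi_l|/\sqrt{\gamma_l}$. By C3, $|e_l-\eta_l|\le\sum_{k:\,k\to l}|\eta_k|$. Hence

$$\sum_l\pi_le_l\ \ge\ \sum_la_l^2-\sum_{k\to l}\sqrt{\frac{\gamma_l}{\gamma_k}}\,a_ka_l\ \ge\ \sum_la_l^2-\sum_{k\to l}\frac{a_k^2+a_l^2}{2d}\ \ge\ \frac12\sum_la_l^2 . \qquad ∎$$

**Proof of Theorem 1.** Let $y_l(t)=\hat x^l(t)-\eta_l(t)$ be the output of link $l$. Conservation of traffic along each path and (3) give

$$y_l(t)=x^l(t)-e_l(t),\qquad y_l(t)\le c_l,\qquad p_l(t+1)\,(c_l-y_l(t))=0. \tag{5}$$

The last equation says that a link which leaves capacity unused ends the period empty. It follows that $\pi_l(t)(c_l-y_l(t))=-p_l(t)(c_l-y_l(t))\le0$, and so

$$\pi_l(t)\,(c_l-x^l(t))\le-\pi_l(t)e_l(t).$$

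Lemmas 1 and 2 now give, for $t\ge1$,

$$D(p(t+1))\le D(p(t))-\frac12\sum_l\Big(\frac1{\gamma_l}-K\Big)\pi_l(t)^2 . \tag{6}$$

Since $D$ is bounded below by (1), we have $\pi(t)\to0$. By C3, $|\eta_{ls}(t)|\le|\pi_l(t)|/\gamma_l$, so $e(t)\to0$ as well.

Suppose $(x(t),p(t))\to(x^*,p^*)$ along a subsequence. Along it, $p(t+1)\to p^*$ and $y_l(t)\to (x^*)^l$, so (5) yields the last two conditions in (2). For each $\xi\in I_s$, the inequality $U_s(x_s(t))-p^s(t)x_s(t)\ge U_s(\xi)-p^s(t)\xi$ also passes to the limit. Hence $x^*=x(p^*)$, and $(x^*,p^*)$ satisfies (2). ∎

If moreover $m^l<c_l$ for every $l$, the whole sequence $x(t)$ converges to the unique optimal rate vector. Indeed, (6) and the first inequality of (1) at $x=m$ bound the prices, and (5) bounds the rates. Every subsequence therefore has a limit point, which is optimal.

## 4 Failure under C1–C3 alone

### 4.1 Model

There are six links $1,\dots,6$ and seven sources $0,\dots,6$, with the following paths.

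| Source | Path |
|---|---|
| $0$ | $(1,2,3,4,5,6)$ |
| $i=1,2,3$ | $(i,4,5,6)$ |
| $j=4,5,6$ | $(j)$ |

The capacities are $c=(6,6,6,15,15,15)$. Every source has $I_s=[2,4]$ and, on this interval,

$$U_s(x)=2|L(s)|\,x-\tfrac12(x-3)^2 .$$

Each link $l$ is work conserving and gives lowest priority to source $l$. All buffers start empty, $x(0)=x(p(0))$, and all links use the same step size $\gamma$.

The network is feedforward. To draw it on a directed graph, put links $1,\dots,6$ in series and give sources 1 and 2 each a bypass of large capacity to the entrance of link 4. The bypasses stay empty and change neither $\overline L$ nor $\overline S$, so we omit them.

**Theorem 2** *This network satisfies C1–C3 with $K=30$. For every $0<\gamma<1/13$, the sequence $(x(t),p(t))$ is bounded and has a limit point whose rate vector is not optimal. In particular, the Claim is false.*

The idea is as follows. Suppose that at the optimum source 0 raises its rate by $\varepsilon$. Links 1, 2 and 3 each hold back $\varepsilon$ of low-priority traffic. The input to each of links 4, 5 and 6 then changes by $\varepsilon-3\varepsilon=-2\varepsilon$. So the path price of source 0 changes by $\gamma(3\varepsilon-6\varepsilon)<0$, which invites a further increase.

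### 4.2 Proof of Theorem 2

*Hypotheses.* C1 and C2 hold with $\overline\alpha=1$, and $\overline L=6$, $\overline S=5$. At link $i\le3$ the priority traffic is $x_0\le4<6$. It is never queued, and source $i$ leaves that link at rate at most $6-x_0$. The priority traffic reaching link 4 is thus at most $x_0+3(6-x_0)\le14<15$, and it crosses links 4, 5 and 6 without queueing. Only source $l$ is ever queued at link $l$, so C3 holds with $\theta_{ll}=1$ and $\theta_{ls}=0$ for $s\ne l$.

The pair $x_s\equiv3$, $p_l\equiv2$ satisfies (2). By strict concavity, $x_s\equiv3$ is the only optimal rate vector.

*Dynamics.* By induction on $t$, using the formulas below, links $1,2,3$ have a common price $2+u(t)$ and links $4,5,6$ have a common price $2+v(t)$. Put $z=(u,v)$, so that $z(0)=(-2,-2)$. With $\sigma(r)=\max\{-1,\min\{1,r\}\}$, the rates are

$$x_0=3-\sigma(3u+3v),\qquad x_i=3-\sigma(u+3v),\qquad x_j=3-\sigma(v) \tag{7}$$

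for $i\in\{1,2,3\}$ and $j\in\{4,5,6\}$. They are optimal only when $z=0$. The link inputs are

$$\hat x^i=x_0+x_1,\qquad \hat x^j=x_0+3(x_1-\eta_1)+x_4 . \tag{8}$$

Whenever both prices are positive at time $t+1$, the truncation in (3) is inactive. Then (7) and (8) give

$$z(t+1)=z(t)+\gamma F(z(t)),\qquad F(z)=\begin{pmatrix}-\sigma(3u+3v)-\sigma(u+3v)\\ 2\sigma(3u+3v)-\sigma(v)\end{pmatrix}. \tag{9}$$

In the maximum norm, $\|F(z)\|\le13\|z\|$ for all $z$. For $\|z\|\le1/6$,

$$F(z)=Jz,\qquad J=\begin{pmatrix}-4&-6\\6&5\end{pmatrix}.$$

The matrix $J$ has trace 1 and determinant 16. Its eigenvalues $\lambda$ are thus complex conjugates with $\operatorname{Re}\lambda=1/2$ and $|\lambda|=4$.

*Boundedness.* Since $|\eta_l|\le|\hat x^l-c_l|$, equation (8) gives $|\eta_1|\le2$ and $|\eta_4|\le11$. When $b_1$ is large, $x_0=x_1=2$ and $b_1$ decreases. So $b_1$ is bounded.

Now let $W=b_4+3b_1$, which has bounded increments. When $W$ is large, so is $b_4$. Then link 4 does not empty and all five of its sources send at rate 2, so by (8) $W$ changes by $10-15<0$. Hence $W$ is bounded, and so is $z(t)$.

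*Non-convergence.* The iterates never equal $0$. For if $z(t+1)=0$, then (9) applies and gives $\|z(t)\|\le13\gamma\|z(t)\|$, which forces $z(t)=0$. Going back to time 0 contradicts $z(0)\ne0$.

Suppose that $z(t)\to0$. Then $z(t+1)=(I+\gamma J)z(t)$ for all $t$ from some $t_0$ on. Both eigenvalues of $I+\gamma J$ have real part $1+\gamma/2>1$. Therefore

$$z(t_0)=(I+\gamma J)^{-n}z(t_0+n)\to0\qquad(n\to\infty),$$

contrary to $z(t_0)\ne0$.

The bounded sequence $z(t)$ thus has a nonzero limit point. By (7), the corresponding rate vector is not optimal. ∎

## 5 Conclusion

With a common step size, however small, conditions C1–C3 do not guarantee that backlog prices lead to optimal rates. The conclusion of [3, Theorem 2] does hold, with the original step-size bound, whenever the inequality of Lemma 2 holds in addition. Conditions C4 and C5 are two sufficient conditions for that inequality, and we do not claim that either is necessary. We have not determined exactly which topologies allow a common step size under every discipline satisfying C3.

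## Appendix: Sources that react one period late

Suppose instead that $x(t)=x(p(t-1))$ for $t\ge1$. Both theorems remain true on smaller ranges of step sizes, so the Claim is false under this reading too.

**Theorem 1 holds if $0<\gamma_l<1/(3K)$ for all $l$.** Write (4) at two price vectors $p$ and $q$, each time moving to the other maximizer, and add. This gives $|x_s(p)-x_s(q)|\le\overline\alpha|p^s-q^s|$. The right side of (6) acquires the extra term

$$\sum_s\pi^s(t)\big(x_s(p(t-1))-x_s(p(t))\big)\le\frac K2\big(\|\pi(t)\|_2^2+\|\pi(t-1)\|_2^2\big).$$

So $D(p(t))+\frac K2\|\pi(t-1)\|_2^2$ decreases in period $t$ by at least $\frac12\sum_l(1/\gamma_l-3K)\pi_l(t)^2$. Again $\pi(t)\to0$. The passage to the limit is as before, since $p(t-1)\to p^*$ along the subsequence. ∎

**Theorem 2 holds if $0<\gamma\le1/52$.** The verification of the hypotheses is unchanged. So is the proof of boundedness, because a large backlog was also large one period earlier. Put $z(-1)=z(0)$. Equation (9) becomes $z(t+1)=z(t)+\gamma F(z(t-1))$.

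We show by induction that $\|z(t+1)\|\ge\frac12\|z(t)\|$, which is clear for $t=-1$. If both prices are positive at time $t+1$, then

$$\|z(t+1)-z(t)\|\le13\gamma\|z(t-1)\|\le26\gamma\|z(t)\|\le\tfrac12\|z(t)\|.$$

Otherwise $\|z(t+1)\|\ge2$ while $\|z(t+1)-z(t)\|\le11\gamma<1$, and the inequality again follows. Hence $\|z(t)\|\ge2^{-t}$ for all $t\ge0$.

Suppose that $z(t)\to0$. Then eventually $z(t+1)=z(t)+\gamma Jz(t-1)$. In an eigenbasis of $J$, each coordinate has the form $A\rho_+^t+A'\rho_-^t$, where

$$\rho_\pm=\tfrac12\big(1\pm\sqrt{1+4\gamma\lambda}\big).$$

The principal square root has real part at least $\sqrt{1+2\gamma}>1$. So $|\rho_+|>1$, which forces $A=0$. Also $|\rho_-|=\gamma|\lambda|/|\rho_+|<4\gamma<1/2$. Thus $\|z(t)\|=O((4\gamma)^t)$, contradicting the lower bound.

Consequently there is a subsequence along which $(z(t-1),z(t))$ converges and the limit of $z(t-1)$ is nonzero. By (7), it gives a limit point of $(x(t),p(t))$ with non-optimal rates. ∎
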